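\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathrm{E}}
\def\Pr{\mathbb{P}}
\def\Tr{\mathrm{Tr}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\F{\mathrm{F}}
\def\cC{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}

\title[Spectral thresholds for networks with dependent edges]{Spectral detection thresholds for hypothesis testing in populations of networks with dependent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study two-sample testing for populations of networks whose edges may be arbitrarily dependent. The networks in each sample are i.i.d.\ with finite second moments. We propose a permutation test, valid in finite samples, built from unbiased estimates of the powers of the difference $\Delta$ between the two mean networks. Its power is governed by three norms $\tau\le r\le\omega$ of the edge covariance, where $r=\|\E(W\otimes W)\|$ for the centered adjacency matrix $W$.

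Let the effective sample size $m$ tend to infinity at any rate, and fix $\delta>0$. If $\tau=o(\omega)$, the test is consistent whenever $m\|\Delta\|^2\ge r+\delta\omega$ in spectral norm. For every covariance, no test is uniformly consistent at $r-\delta\omega$, even for Gaussian weights with known covariance. If $\tau\asymp\omega$, no test is uniformly consistent at any fixed multiple of $\omega$. In particular, when $\tau=o(\omega)$ and $r\asymp\omega$, the exact minimax detection threshold is $\sqrt{r/m}$. The lower bounds also hold near binary populations that are sums of small independent parts. With no condition on the covariance, $m\|\Delta\|^2\gtrsim r\log^2n$ suffices for any prescribed power on $n$ nodes, provided that $m\gtrsim\log n$.
\end{abstract}

\maketitle

\section{Introduction}

In this work, we ask how small a difference between two populations of networks can be detected when the edges within a network are dependent in an unknown way. The question arises whenever each network comes from a different subject. In a brain network, for instance, all the edges at a region are computed from the same time series, and subjects in one group differ in ways that move many edges at once (Kim, Kessler and Levina, 2019).

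Our starting point is Chen, Josephs, Lin, Zhou and Kolaczyk (2020). They standardize each entry of the difference of the two sample means and use the trace of the cube of the resulting matrix as a test statistic. Their theory assumes independent edges. When they compare weighted networks taken from a single group, they report rejection rates between $0.46$ and $0.78$ at nominal level $0.05$ on two of their three datasets. They suggest heterogeneity within the group as the cause.

The optimality theory for comparing networks in spectral norm also assumes independent edges. Ghoshdastidar et al.\ (2020) find minimax rates up to logarithmic factors, and Zhou and Zhu (2026) study the corresponding problem for tensors. Jin et al.\ (2024) find the order of the detection boundary for degree-corrected mixed-membership models. The test of Ginestet et al.\ (2017) allows dependence, but its theory keeps the number of nodes fixed.

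Two general methods do allow both dependence and a growing number of nodes $n$. To describe them, let $\Delta$ be the difference of the mean networks, $m$ the effective sample size, $W$ a centered adjacency matrix, and $\omega$ the Frobenius norm of the covariance of all the entries of $W$. The first method treats a network as a vector and uses a quadratic statistic (Chen and Qin, 2010; Blanchard and Fermanian, 2021). It is consistent when $m\|\Delta\|_\F^2/\omega\to\infty$. The second estimates the means robustly, with squared spectral error of order $\|\E W^2\|\log(n)/m$ (Minsker, 2018). Neither identifies the spectral detection limit.

Herein, we show that the relevant quantity is
\[
r=\|\E(W\otimes W)\|\le\min\{\omega,\|\E W^2\|\}.
\]
Our main result classifies all sequences of covariances at the scale $m\|\Delta\|^2\asymp\omega$, as $m\to\infty$ at any rate. There are two cases. If the covariance of some weighted degree vector has Frobenius norm comparable to $\omega$, then uniformly consistent testing is impossible at this scale. Otherwise there is a phase transition at $m\|\Delta\|^2=r+o(\omega)$. One permutation test, computable in polynomial time, attains this limit from two moments and with no knowledge of the covariance. The matching lower bound holds for Gaussian weights with any given covariance, and near binary populations that are sums of small independent parts.

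When $r$ is much smaller than $\omega$, we do not determine the limit for each covariance. We show that $m\|\Delta\|^2\gtrsim r\log^2n$ is always enough if $m\gtrsim\log n$. This can improve on both general methods by a power of $n$.

Exact thresholds are known for spiked models with homogeneous noise (Baik, Ben Arous and P\'ech\'e, 2005; Perry et al., 2018). For independent entries with a known variance profile, see De and Kunisky (2025) and the references there. Bandeira et al.\ (2024) locate the outlier transition for a low-rank signal in dependent noise when $\E W^2$ is a multiple of the identity, and in certain block models. In contrast, we allow a signal of any rank and noise with an unknown, anisotropic law.

Several of our tools have precedents. Unbiased cycle estimates of spectral moments are used by Kong and Valiant (2017), and signed cycles by Banerjee and Ma (2017) and Jin et al.\ (2024). Signed cycles visit distinct nodes, whereas our products use distinct networks. Sums of Kronecker squares govern the non-backtracking operators of Bordenave and Collins (2019). The principle that crossing pairings are small for dependent random matrices is developed by Bandeira, Boedihardjo and van Handel (2023). Permutation tests are analyzed through two moments by Kim, Balakrishnan and Wasserman (2022). Our lower bounds use the conditional second moment method, as in Perry et al.\ (2018). The new ingredients are the variance bound of Lemma~\ref{lem:key} and the least favorable prior of Lemma~\ref{lem:prior}, both for general covariances.

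Section~\ref{sec:test} presents the test, its power and the lower bound. Section~\ref{sec:extend} treats unrestricted covariances and binary networks. Section~\ref{sec:examples} evaluates the threshold in three models, and Section~\ref{sec:discussion} lists what remains open. Proofs are in the appendices.

\section{A spectral-based test for networks with dependent edges}\label{sec:test}

We observe two independent samples of real symmetric $n\times n$ matrices,
\[
A_u^{(1)},\dots,A_u^{(m_u)}\overset{i.i.d.}{\sim}F_u,\qquad u=1,2,
\]
where $F_u$ has mean $P_u$ and finite second moments. The hypothesis is $H_0:F_1=F_2$. Put
\[
\Delta=P_1-P_2,\qquad m=\Big(\frac1{m_1}+\frac1{m_2}\Big)^{-1}.
\]
We measure alternatives by the spectral norm $\|\Delta\|$. We write $\|\cdot\|_\F$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm.

\subsection{Three measures of variability}

For a random network $A$, let $W=A-\E A$. Its covariance is the tensor $\Sigma_{ijkl}=\E(W_{ij}W_{kl})$. Define
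\[
\tau(\Sigma)=\max_{|x|=1}\|\Cov(Ax)\|_\F,\qquad
r(\Sigma)=\|\E(W\otimes W)\|,\qquad
\omega(\Sigma)=\Big(\sum_{i,j,k,l}\Sigma_{ijkl}^2\Big)^{1/2},
\]
where $\otimes$ is the Kronecker product. The vector $Ax$ lists weighted degrees, so $\tau$ measures how much of the variability is visible in a single degree vector. Lemma~\ref{lem:norms} shows that $\tau\le r\le\omega$ and $r\le\|\E W^2\|$.

Given numbers $\tau\le r\le\omega$ with $\omega>0$, let $\cP(\tau,r,\omega)$ be the class of all laws whose three norms are at most these numbers.

\subsection{The test}

Fix an integer $4\le M\le\min(m_1,m_2)$. Form $M$ disjoint batches, each containing $b_u=\lfloor m_u/M\rfloor$ networks from group $u$, for $u=1,2$. Let $D_k$ be the difference of the two group means within batch $k$. With $(M)_L=M(M-1)\cdots(M-L+1)$, define
\begin{equation}\label{eq:U}
U_L=\frac1{(M)_L}\sum_{k_1,\dots,k_L\ \mathrm{distinct}}D_{k_1}D_{k_2}\cdots D_{k_L}.
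\end{equation}
Then $\E U_L=\Delta^L$. No network occurs twice in a product, so the variance of $U_L$ depends only on the first two moments of the populations.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are the two samples, $M$, a level $\alpha\in(0,1)$, and an integer $Q\ge M^2/\alpha$.
\begin{enumerate}
\item For every even $L$ with $2\le L\le M/2$, compute the two statistics $\Tr\,U_L$ and $\|U_L\|_\F$.
\item For $q=1,\dots,Q$, permute the group labels uniformly at random within each batch, independently over batches and over $q$. Recompute each statistic $T$, and call the result $T^{(q)}$.
\item For each statistic, set $p(T)=\big(1+\#\{q:T^{(q)}\ge T\}\big)/(Q+1)$.
\item Reject $H_0$ if, for some $L$, one of the two statistics of order $L$ has $p(T)\le\alpha/L^2$.
\end{enumerate}

\begin{theorem}\label{thm:level}
If $F_1=F_2$, then Algorithm 1 rejects with probability at most $\alpha$.
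\end{theorem}

\begin{remark}
Set $Y_\emptyset=I$ and $Y_S=\sum_{k\in S}Y_{S\setminus\{k\}}D_k$ for $S\subseteq\{1,\dots,M\}$. Then $(M)_LU_L=\sum_{|S|=L}Y_S$. All the statistics therefore cost at most $M2^M$ matrix products, which is polynomial in $n$ when $M=O(\log n)$.
\end{remark}

\subsection{Power guarantee}

\begin{theorem}\label{thm:power}
There is a universal constant $C$ with the following property. Let $0<\delta\le\min(\alpha,1/2)$ and $F_1,F_2\in\cP(\tau,r,\omega)$. If
\[
\frac\tau\omega+\frac1M+\frac Mm\le\delta^C
\qquad\text{and}\qquad
m\|\Delta\|^2\ge r+\delta\omega,
\]
then Algorithm 1 rejects with probability at least $1-\delta$.
\end{theorem}

Neither the number of nodes nor the rank of $\Delta$ enters the statement. The proof is in Appendix~\ref{app:power}, and it runs as follows. If $\|\Delta\|_\F$ is large, $\Tr\,U_2$ detects the difference. Otherwise we use a large even $L$, for which $\E\,\Tr\,U_L\ge\|\Delta\|^L$. The variance is a sum over partial matchings between two cycles of length $L$. The $2L$ matchings that identify the cycles contribute about $(r/m)^L$, up to factors that do not grow exponentially in $L$. Every other matching breaks the cycles into blocks, and it gains a power of $\tau/\omega$ proportional to the number of blocks.

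\subsection{Optimality}

The next theorem puts no structural condition on the covariance. We write $\cN(P,\Sigma)$ for the Gaussian law on symmetric matrices with mean $P$ and covariance $\Sigma$.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1]$ there is $c_\delta>0$ with the following property. Let $\Sigma\ne0$ be any covariance, with norms $\tau,r,\omega$, and let $P$ be any symmetric matrix. Suppose that $\rho>0$ satisfies one of
\[
(i)\quad m\rho^2\le r-\delta\omega,
\qquad\qquad
(ii)\quad \tau\ge\delta\omega\ \text{ and }\ m\rho^2\le\omega/\delta.
\]
Then, for every test, the type I error at $F_1=F_2=\cN(P,\Sigma)$ plus the worst type II error over Gaussian pairs with covariance $\Sigma$ and $\|\Delta\|\ge\rho$ is at least $c_\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the main case, the hard alternative has $\Delta$ proportional to $\E\{W(x^\top Wx-\Tr\,W)\}$, for a fixed draw $x$ of a standard Gaussian vector. It is a rank-one spike passed through the covariance of the population.

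Theorems~\ref{thm:level}--\ref{thm:lower} combine to give our main result. Let $\cR(\rho)$ be the minimax risk over $\cP(\tau,r,\omega)$. This is the infimum over tests of the worst type I error plus the worst type II error subject to $\|\Delta\|\ge\rho$.

\begin{theorem}\label{thm:main}
Let $\Sigma=\Sigma_n\neq0$ be any sequence of covariances, with norms $\tau,r,\omega$. Suppose that $m\to\infty$ and
\begin{equation}\label{eq:limits}
\tau/\omega\to\tau_\infty,\qquad r/\omega\to r_\infty,\qquad m\rho^2/\omega\to\lambda\in(0,\infty].
\end{equation}
\begin{enumerate}
\item[(a)] If $\tau_\infty=0$, then $\cR(\rho)\to0$ when $\lambda>r_\infty$, and $\liminf\cR(\rho)>0$ when $\lambda<r_\infty$.
\item[(b)] If $\tau_\infty>0$, then $\cR(\rho)\to0$ when $\lambda=\infty$, and $\liminf\cR(\rho)>0$ when $\lambda<\infty$.
\end{enumerate}
In both cases where $\cR(\rho)\to0$, Algorithm 1 has power tending uniformly to one for every fixed $\alpha$, provided that $M\to\infty$ and $M/m\to0$. Both lower bounds hold already for Gaussian populations with known covariance $\Sigma$.
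\end{theorem}

\begin{remark}
The first two limits in \eqref{eq:limits} always exist along a subsequence. If $\tau_\infty=0$ and $r_\infty>0$, uniformly consistent testing is possible at $\rho=(1+\epsilon)\sqrt{r/m}$ and impossible at $\rho=(1-\epsilon)\sqrt{r/m}$. We then call $\sqrt{r/m}$ the \emph{sharp threshold}. Below it, tests may still have nontrivial power. The choice $M=\lfloor\min(\log_2n,\sqrt m)\rfloor$ attains the threshold in polynomial time.
\end{remark}

\section{Extending the results to other settings}\label{sec:extend}

\subsection{A power guarantee for every covariance}

When $r$ is much smaller than $\omega$, the term $\delta\omega$ can dominate in Theorem~\ref{thm:power}. The statistic $\|U_L\|_\F$ removes both $\omega$ and $\tau$ at a logarithmic cost.

\begin{theorem}\label{thm:log}
Let $\beta\in(0,1)$, let $L\ge\log_2\{16n/(\alpha\beta)\}$ be even, and let $2L\le M\le m/16$. Suppose that the covariances of $F_1$ and $F_2$ satisfy $r(\Sigma_u)\le r$ for some $r>0$. If
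\[
m\|\Delta\|^2\ge64L^2r/\beta,
\]
then Algorithm 1 rejects with probability at least $1-\beta$.
\end{theorem}

\subsection{Extension of the lower bound to binary networks}

Our power guarantees already cover binary networks. The lower bound also holds near a given non-Gaussian population. Write $\Sigma'\preceq\Sigma$ if every linear function of the network has variance under $\Sigma'$ no larger than under $\Sigma$.

\begin{theorem}\label{thm:binary}
Let $n\to\infty$. Let $F_0$ be the law of $P+\sum_sX_s$, a finite sum in which the $X_s$ are independent, centered, symmetric matrices with $\|X_s\|_\F\le B_n$. Suppose that its covariance $\Sigma$ satisfies \eqref{eq:limits} and
\[
B_n\log n=o(\sqrt{m\omega}).
\]
Assume that $\lambda<r_\infty$, or that $\tau_\infty>0$ and $\lambda<\infty$. Consider testing $F_1=F_2=F_0$ against all pairs with $\|\Delta\|\ge\rho$ whose laws are absolutely continuous with respect to $F_0$ and have covariances $\preceq(1+\epsilon_n)\Sigma$. For a suitable sequence $\epsilon_n\to0$, the minimax risk of this problem is bounded away from zero.
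\end{theorem}

If $F_0$ is binary, so are these alternatives. By Lemma~\ref{lem:norms}, their three norms exceed those of $\Sigma$ by a factor of at most $1+\epsilon_n$, so Theorem~\ref{thm:main} supplies the matching upper bound when $m\to\infty$.

If the edges fall into independent groups of at most $k$ edges, with any dependence inside a group, we may take $B_n=\sqrt{2k}$. For an arbitrary binary population we may take one summand and $B_n=n$. If its average edge variance is bounded below, then $\omega\ge\E\|W\|_\F^2/n\gtrsim n$, and the condition holds when $m\gg n\log^2n$.

\begin{remark}
Since dependence is unrestricted, the test may be applied after any fixed transformation of the networks into symmetric matrices with finite second moments. Examples are Laplacians and thresholded correlation matrices. A directed network $A$ may be replaced by $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, which leaves $\|\Delta\|$ unchanged.
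\end{remark}

\section{Examples}\label{sec:examples}

Throughout this section, $n\to\infty$ and $m\to\infty$.

\subsection{Independent edges}\label{sec:indep}

Let $V_{ij}=\Var(A_{ij})$, with $V_{ii}=0$. The matrix $\E(WXW)$ has diagonal entries $\sum_kV_{ik}X_{kk}$ and off-diagonal entries $V_{ij}X_{ji}$. Hence
\[
r=\|V\|,\qquad\omega=\sqrt2\,\|V\|_\F,\qquad\tau\le\sqrt2\,\max_i|V_{i\cdot}|.
\]
Suppose that the largest variance is at most a constant times the average, as in the block and graphon models simulated by Chen et al.\ (2020). Then $r\asymp\omega$ and $\tau/\omega=O(n^{-1/2})$, so the sharp threshold is $\sqrt{\|V\|/m}$. By Theorem~\ref{thm:binary}, it is also sharp among binary networks when $m\|V\|\gg\log^2n$.

For a different regime, take $k$ disjoint stars with $k$ leaves each, and keep every edge with probability $1/2$. Then $r\asymp n^{1/4}$, while $\omega$ and $\|\E W^2\|$ have order $n^{1/2}$. Here Theorem~\ref{thm:log} gains a power of $n$ over the guarantees of both general methods in the introduction.

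\subsection{Subject-specific latent positions}

Suppose that every subject draws its own independent latent positions $\xi_1,\dots,\xi_n$. Given these, the edges are independent with probabilities $p\,w_{ij}(\xi_i,\xi_j)$, where $p\le1/2$ and $c\le w_{ij}\le1$ for a fixed $c>0$. Different subjects may thus have different communities.

Only edges that share a node are correlated. The covariance therefore differs from that of the independent-edge model with the same mean in $O(n^3)$ entries, each of size at most $p^2$. Each of the three norms changes by $O(n^{3/2}p^2)$. If $np=o(\sqrt n)$, this is $o(np)$, and Algorithm 1 attains the threshold of Section~\ref{sec:indep}. The heterogeneity then has no first-order cost.

Now let $np\gtrsim\sqrt n$. Take the $\xi_i$ i.i.d., and take $w_{ij}=w$ to be a fixed symmetric kernel for which $\E\{w(\xi_1,\xi_2)\mid\xi_1\}$ is not constant. Each degree has variance of order at least $n^2p^2$. Choosing $x=n^{-1/2}(1,\dots,1)^\top$ gives $\tau\gtrsim n^{3/2}p^2\gtrsim\omega$. The covariance thus passes from case (a) to case (b) of Theorem~\ref{thm:main} when the average degree reaches the order $\sqrt n$.

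\subsection{Networks computed from time series}

Let $A=N^{-1}\sum_{t\le N}z_tz_t^\top$, with independent $z_t\sim\cN(0,\Gamma)$. Then $N\,\E(WXW)=\Tr(\Gamma X)\Gamma+\Gamma X^\top\Gamma$, which gives
\[
Nr=\|\Gamma\|_\F^2+O(\|\Gamma\|^2),\qquad N\omega\asymp\|\Gamma\|_\F^2,\qquad N\tau\asymp\|\Gamma\|\,\|\Gamma\|_\F.
\]
The class defined by this covariance has a sharp threshold exactly when $\|\Gamma\|=o(\|\Gamma\|_\F)$, and the threshold is $\|\Gamma\|_\F/\sqrt{mN}$. For $\Gamma=I$ this is the familiar value for spiked covariance matrices. For a general correlation matrix, the independent-edge formula understates it by a factor of order $\|\Gamma\|_\F/\sqrt n$, which can be unbounded.

\section{Discussion}\label{sec:discussion}

In this work, we determined when populations of networks with dependent edges can be told apart consistently at the scale $m\|\Delta\|^2\asymp\omega$, apart from the critical value itself. At this scale, dependence matters only through three norms of the covariance. Gaussian weights are least favorable, and knowing the covariance does not lower the threshold.

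Several questions remain open. When $r=o(\omega)$, Theorems~\ref{thm:main} and~\ref{thm:log} improve on the quadratic rate but do not give the optimal order for each covariance. We do not treat bounded $m$, and our level guarantee concerns equal laws rather than equal means. The constants in Theorem~\ref{thm:power} are not optimized, and we have not studied the test numerically.

\appendix

\section{Background on covariance tensors}

Write $\langle X,Y\rangle=\Tr(X^\top Y)$. A covariance $\Sigma$ defines two self-adjoint operators on real $n\times n$ matrices,
\[
\Sigma[X]=\E(W\langle W,X\rangle),\qquad\cS[X]=\E(WXW).
\]
Both have Hilbert--Schmidt norm $\omega$, and $\cS$ has operator norm $r$.

We call the indices of a tensor $T$ its \emph{legs}. For a set $I$ of legs, let $\|T\|_I$ be the spectral norm of $T$ viewed as a matrix, with columns indexed by the legs in $I$ and rows by the others. This is at most $\|T\|_\F$. It does not increase when one leg is multiplied by a matrix of norm at most one.

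The tensor $\Sigma_{ijkl}$ is symmetric in $(i,j)$, in $(k,l)$, and under exchange of these two pairs. Hence $\|\Sigma\|_I=r$ whenever $I$ contains exactly one leg from each pair. Also, $\|\Sigma\|_I$ takes the same value for all $I$ of odd size. We call this value $\kappa(\Sigma)$. Each of $\tau,r,\omega,\kappa$ is homogeneous and satisfies the triangle inequality.

\begin{lemma}\label{lem:norms}
\begin{enumerate}
\item[(a)] We have $\tau\le r\le\omega$ and $\kappa^2\le\tau\omega$. For unit vectors $x,y$, we have $\|\cS[xy^\top]\|_\F\le\tau$.
\item[(b)] If $W_1,\dots,W_L$ are independent copies of $W$, then
\[
r^L\le\E\|W_1\cdots W_L\|_\F^2\le nr^L.
\]
\item[(c)] We have $r\le\|\E W^2\|$, and $\tau,r,\omega$ are monotone with respect to $\preceq$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\Cov(Ax)=\cS[xx^\top]$, we have $\tau\le r\le\omega$. Let $W'$ be an independent copy of $W$, and put $Z_x=\langle Wx,W'x\rangle$ and $Z=\langle W,W'\rangle$. Then
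\[
\tau^2=\max_{|x|=1}\E Z_x^2,\quad\omega^2=\E Z^2,\quad\kappa^2=\max_{|x|=1}\E(Z_xZ),\quad\|\cS[xy^\top]\|_\F^2=\E(Z_xZ_y).
\]
The other two claims follow from the Cauchy--Schwarz inequality.

(b) Let $\Pi=W_1\cdots W_L$. Then $r^L=\|\E(\Pi\otimes\Pi)\|\le\E\|\Pi\|_\F^2=\langle I,\cS^L[I]\rangle\le nr^L$.

(c) By (b), $r=\lim_L(\E\|\Pi\|_\F^2)^{1/L}$. Since $\|\cS^L[I]\|\le\|\E W^2\|^L$, the first claim follows. The function $\|\Pi\|_\F^2$ is a nonnegative quadratic form in each factor, so $r$ is monotone. The same holds for $\tau$ and $\omega$, because the Frobenius norm is monotone on positive semidefinite matrices.
\end{proof}

A \emph{diagram} is a finite multigraph without loops, with a tensor $T_v$ at each vertex $v$ whose legs are the edges at $v$. Its \emph{value} is the sum, over all assignments of indices to edges, of the product of the tensor entries. The next bound is in the spirit of Mingo and Speicher (2012).

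\begin{lemma}\label{lem:order}
Order the vertices of a diagram in any way, and let $I(v)$ be the set of \emph{back legs} of $v$, those leading to earlier vertices. Then the absolute value of the diagram is at most $\prod_v\|T_v\|_{I(v)}$.
\end{lemma}

\begin{proof}
Contract the vertices in order, starting from the scalar $1$. At each stage we hold a tensor indexed by the edges from processed to unprocessed vertices. Processing $v$ applies the matrix form of $T_v$ to the legs $I(v)$ and the identity to the other legs. This multiplies the Frobenius norm by at most $\|T_v\|_{I(v)}$. The final tensor is the value of the diagram.
\end{proof}

\section{Proofs of theorems from Section \ref{sec:test}}

Throughout, $\theta=\|\Delta\|$ and $\phi=\|\Delta\|_\F$. A star marks a quantity computed after one random relabeling. Probabilities include the randomness of both the data and the relabeling.

\subsection{Proof of Theorem \ref{thm:level}}

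Under $H_0$, the law of the data is invariant under the group of permutations within batches. Hence $T,T^{(1)},\dots,T^{(Q)}$ are exchangeable, and $\Pr\{p(T)\le a\}\le a$ for every $a$. The rejection probability is at most $\sum_{L\ \mathrm{even}}2\alpha/L^2=\pi^2\alpha/12<\alpha$. \qed

\subsection{Calibration and covariances}

\begin{lemma}\label{lem:cal}
For any statistic $T$ of order $L$ used in Algorithm 1 and any real $t$,
\[
\Pr(\text{no rejection})\le\Pr(T<t)+\frac{2L^2}\alpha\,\Pr(T^*\ge t).
\]
\end{lemma}

\begin{proof}
Put $a=\alpha/L^2$, so that $a(Q+1)\ge2$. If $T\ge t$ and $p(T)>a$, then more than $a(Q+1)-1\ge a(Q+1)/2$ of the $T^{(q)}$ are at least $t$. Apply Markov's inequality to their number.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $F_1,F_2\in\cP(\tau,r,\omega)$ and $L<M<m$. The $D_k$ are i.i.d.\ with mean $\Delta$, and the $D_k^*$ are i.i.d.\ with mean zero. Put
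\[
K=\frac{\Cov(D_1)}{M-L},\qquad K^*=\frac{\Cov(D_1^*)}{M-L},\qquad c=\frac1{(1-L/M)(1-M/m)}.
\]
Then
\[
r(K)\le cr/m,\qquad\omega(K)\le c\omega/m,\qquad\kappa(K)\le c\sqrt{\tau\omega}/m.
\]
The same bounds hold for $K^*$ after adding $c\theta^2/m$, $c\phi^2/m$ and $c\phi^2/m$, respectively.
\end{lemma}

\begin{proof}
Let $b=b_1+b_2$ and $h=1/b_1+1/b_2$. Since $m_u\ge m$, we have $b_u\ge(m_u/M)(1-M/m)$, and so $h/(M-L)\le c/m$. The covariance $\Cov(D_1)=\Sigma_1/b_1+\Sigma_2/b_2$ is $h$ times a convex combination of $\Sigma_1$ and $\Sigma_2$. With Lemma~\ref{lem:norms}(a), this gives the bounds for $K$.

The matrix $D_1^*$ is a linear combination of $b$ independent networks. Its coefficients are a random permutation of $b_1$ copies of $1/b_1$ and $b_2$ copies of $-1/b_2$. Each coefficient has mean zero and second moment $h/b$. Given the permutation, $D_1^*$ has mean $\zeta\Delta$, where $\zeta$ is the sum of the coefficients of the networks from group 1. We have $\E\zeta=0$, and the hypergeometric variance formula gives $\E\zeta^2=1/(b-1)\le h$. Therefore
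\[
\Cov(D_1^*)=h\,\frac{b_1\Sigma_1+b_2\Sigma_2}b+\frac{\Sigma_\Delta}{b-1},\qquad(\Sigma_\Delta)_{ijkl}=\Delta_{ij}\Delta_{kl}.
\]
Finally, $r(\Sigma_\Delta)=\theta^2$ and $\kappa(\Sigma_\Delta)\le\omega(\Sigma_\Delta)=\phi^2$.
\end{proof}

\subsection{Variance bounds}

In this subsection, $D_1,\dots,D_M$ are any i.i.d.\ symmetric matrices with mean $\Delta$ and covariance $(M-L)K$, where $L<M$. The matrix $U_L$ is given by \eqref{eq:U}.

A \emph{matching} is a bijection $\sigma:J\to J'$ between nonempty subsets of $\{1,\dots,L\}$. Let $X_1,\dots,X_L$ be independent and centered with covariance $K$. Let $\Pi$ be the product of $L$ matrices with $X_i$ in position $i$ for $i\in J$, and $\Delta$ in the other positions. Let $\Pi'$ be the product with $X_i$ in position $\sigma(i)$ for $i\in J$, and $\Delta$ elsewhere. For a linear functional $\ell$, put $v_\ell(\sigma)=\E\{\ell(\Pi)\ell(\Pi')\}$.

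\begin{lemma}\label{lem:var}
We have $\E\,\ell(U_L)=\ell(\Delta^L)$ and $\Var\,\ell(U_L)\le\sum_\sigma|v_\ell(\sigma)|$.
\end{lemma}

\begin{proof}
Expanding $D_k=\Delta+(D_k-\Delta)$ gives
\[
U_L=\Delta^L+\sum_{J\ne\emptyset}\frac1{(M)_{|J|}}\sum_k\Pi_{J,k}.
\]
Here $k$ ranges over injections from $J$ to $\{1,\dots,M\}$, and $\Pi_{J,k}$ has $D_{k(i)}-\Delta$ in position $i\in J$ and $\Delta$ elsewhere. The terms $\ell(\Pi_{J,k})$ and $\ell(\Pi_{J',k'})$ are centered. They are uncorrelated unless $k$ and $k'$ have the same range.

In that case $\sigma=(k')^{-1}\circ k$ is a matching, of size $j$ say, and the covariance is $(M-L)^jv_\ell(\sigma)$. Each $\sigma$ arises from $(M)_j$ pairs $(k,k')$. Its total contribution is thus $(M-L)^jv_\ell(\sigma)/(M)_j$, and $(M-L)^j\le(M)_j$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $L\ge3$ and $\Phi\ge1$. Suppose that $\|\Delta\|\le1$, $r(K)\le1$, $\|\Delta\|_\F^2\le\Phi$ and $\omega(K)\le\Phi$. If $\epsilon=256L^{24}\Phi^2\kappa(K)\le1/2$, then
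\[
\Var(\Tr\,U_L)\le2L\,\Phi^2\,r(K)^{L-2}+4\epsilon.
\]
\end{lemma}

\begin{proof}
Write $v(\sigma)=v_{\Tr}(\sigma)$ and $\kappa=\kappa(K)\le1$. Take two cycles $\cC$ and $\cC'$ of length $L$, and glue vertex $i\in J$ of $\cC$ to vertex $\sigma(i)$ of $\cC'$. Call the glued vertices \emph{matched}. Place $K$ at each matched vertex, with one pair of legs on each cycle, and place $\Delta$ at every other vertex. The value of this diagram is $v(\sigma)$.

\emph{Step 1: counting.} Call an edge of $\cC$ \emph{double} if both ends are matched and their images are adjacent in $\cC'$. If all edges are double, then $\sigma$ is one of the $2L$ rotations and reflections. Since the matrices are symmetric, each of these has $v(\sigma)=\Tr\{(\E X_1\otimes X_1)^L\}$. Its absolute value is at most $\Phi^2r(K)^{L-2}$.

Otherwise, the double edges split $J$ into $\nu\ge1$ paths, which we call \emph{blocks}. A block may be a single vertex. Since $\sigma$ is injective, it maps each block onto a path in $\cC'$. A block and its image are determined by the first vertex, its image, the length and a direction. So at most $(2L^3)^\nu$ matchings have $\nu$ blocks. We will prove that
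\begin{equation}\label{eq:block}
|v(\sigma)|\le(\kappa\Phi^2)^{\lceil\nu/8\rceil}.
\end{equation}
The lemma then follows from Lemma~\ref{lem:var}, because
\[
\sum_{\nu\ge1}(2L^3)^\nu(\kappa\Phi^2)^{\lceil\nu/8\rceil}\le\sum_{g\ge1}2(2L^3)^{8g}(\kappa\Phi^2)^g=2\sum_{g\ge1}\epsilon^g\le4\epsilon.
\]

If $|J|=1$, then $\nu=1$ and $v(\sigma)=\langle\Delta^{L-1},K[\Delta^{L-1}]\rangle$. Write $\Delta=\sum_i\lambda_ix_ix_i^\top$ with orthonormal $x_i$. We have $\|K[x_ix_i^\top]\|_\F\le\kappa$, $\sum_i|\lambda_i|^{L-1}\le\Phi$ and $\|\Delta^{L-1}\|_\F\le\Phi$. This gives \eqref{eq:block}. From now on, $|J|\ge2$.

\emph{Step 2: single edges.} Each maximal run of unmatched vertices of $\cC'$ contributes a power of $\Delta$. Absorb it into the adjacent leg of a neighboring copy of $K$. This does not increase any of the norms $\|\cdot\|_I$. We obtain a diagram on the vertices of $\cC$. Its edges are those of $\cC$ together with \emph{chords} coming from $\cC'$, two at each matched vertex. There are no loops, since $|J|\ge2$.

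Call an edge of $\cC$ \emph{single} if it has a matched end and no chord joins its two ends. Let $d$ be the number of single edges. Define $d'$ in the same way, with the roles of the two cycles exchanged. We claim that $\nu\le d+d'$.

Orient $\cC$. Each block is followed by an edge that has a matched end and is not double. These $\nu$ edges are distinct. Suppose that one of them, $\{i,j\}$, is not single. Then a chord joins $i$ and $j$, although $\sigma(i)$ and $\sigma(j)$ are not adjacent. The chord therefore comes from a nonempty run of unmatched vertices of $\cC'$. The edge of $\cC'$ from $\sigma(i)$ into this run has exactly one matched end, so it is counted by $d'$. That edge determines the run, and hence $\{i,j\}$. This proves the claim.

Exchanging the cycles does not change $v(\sigma)$. It therefore suffices to prove \eqref{eq:block} assuming that $d\ge\nu/2$.

\emph{Step 3: ordering.} Number the vertices $1,\dots,L$ along $\cC$, choosing the start and direction so that $\{1,2\}$ is single and $2$ is matched. Call $\|T_i\|_{I(i)}$ the \emph{cost} of vertex $i$ in Lemma~\ref{lem:order}. Vertices $1$ and $L$ cost at most $\Phi$ each. Vertex $2$ has exactly one back leg, so it costs at most $\kappa$.

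Every vertex in $\{3,\dots,L-1\}$ has exactly one back leg along $\cC$. If it is unmatched, it costs at most $1$. If it is matched and exactly one of its chords leads back, it costs at most $r(K)\le1$. Otherwise it is matched with an odd number of back legs, and it costs at most $\kappa$.

At least $d-4$ of the edges $\{i,i+1\}$ with $3\le i\le L-2$ are single. Keeping those of the more frequent parity of $i$, we obtain at least $(d-4)/2$ pairwise disjoint single edges. Consider one of them. If one end is matched and has an odd number of back legs, the two ends together cost at most $\kappa$.

If not, exchange the two ends in the order. They are consecutive and joined by exactly one edge, so the exchange reverses that edge and no other. Each matched end now has an odd number of back legs and costs at most $\kappa$. An unmatched end costs at most $\|\Delta\|_\F\le\Phi$. In every case the pair costs at most $\kappa\Phi$, and no other vertex is affected.

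Let $g-1$ be the number of chosen edges. Lemma~\ref{lem:order} gives
\[
|v(\sigma)|\le\Phi^2\kappa\,(\kappa\Phi)^{g-1}\le(\kappa\Phi^2)^g.
\]
Since $g\ge\max(1,d/2-1)\ge d/4\ge\nu/8$ and $\kappa\Phi^2\le1$, this proves \eqref{eq:block}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}\label{app:power}

We prove the theorem with $C=120$ for $\delta\le\delta_0$, where $\delta_0$ is a small universal constant. Larger $\delta$ follow from the case $\delta=\delta_0$ by increasing $C$. Rescale the networks so that $\omega=m$. Then $r/m\le1$, and each of $\tau/\omega$, $1/M$, $M/m$ and $1/m$ is at most $\delta^{120}$.

\emph{Case 1: $\phi^2\ge\delta^{-2}$.} Take $L=2$. Lemma~\ref{lem:cov} gives $\omega(K)\le2$ and $\omega(K^*)\le2(1+\phi^2/m)$. There are four matchings of size one and two of size two. So Lemma~\ref{lem:var} gives $\E\,\Tr\,U_2=\phi^2$ and
\[
\Var(\Tr\,U_2)\le4\omega(K)\phi^2+2\omega(K)^2,\qquad\E(\Tr\,U_2^*)^2\le2\omega(K^*)^2.
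\]
By Chebyshev's inequality,
\[
\Pr(\Tr\,U_2<\phi^2/2)\le64\delta^2,\qquad\Pr(\Tr\,U_2^*\ge\phi^2/2)\le32(\phi^{-2}+m^{-1})^2\le128\delta^4.
\]
Since $\alpha\ge\delta$, Lemma~\ref{lem:cal} bounds the type II error by $64\delta^2+1024\delta^3\le\delta$. This case does not use the bound on $\tau$.

\emph{Case 2: $\phi^2<\delta^{-2}$.} Take an even $L\in[\delta^{-2},2\delta^{-2}]$. Then $L\le M/2$, and $c\le1+\delta/8$ in Lemma~\ref{lem:cov}. The separation assumption gives $\theta^2\ge\delta$ and $\theta^2\ge(1+\delta)r/m$. Put $s=(1-\delta/2)\theta^2\ge\delta/2$. By Lemma~\ref{lem:cov}, both $\tilde K=K$ and $\tilde K=K^*$ satisfy
\[
r(\tilde K)\le\Big(1+\frac\delta8\Big)\Big(\frac1{1+\delta}+\frac1m\Big)\theta^2\le s,\qquad\omega(\tilde K)\le4,\qquad\kappa(\tilde K)\le4\delta^{60}.
\]
Apply Lemma~\ref{lem:key} with $\Phi=\delta^{-3}$, first to the matrices $D_k/\theta$ and then to the centered matrices $D_k^*/\sqrt s$. In both applications,
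\[
\epsilon\le256\,(2\delta^{-2})^{24}\,\delta^{-6}\cdot8\delta^{59}=2^{35}\delta^5.
\]
We obtain
\begin{align*}
\Var(\Tr\,U_L)&\le\theta^{2L}\big\{2L\delta^{-6}(1-\delta/2)^{L-2}+2^{37}\delta^5\big\},\\
\E(\Tr\,U_L^*)^2&\le\theta^{2L}(1-\delta/2)^L(2L\delta^{-6}+2).
\end{align*}
Because $L$ is even, $\E\,\Tr\,U_L=\Tr\,\Delta^L\ge\theta^L$. Also $(1-\delta/2)^L\le e^{-1/(2\delta)}$, which decays faster than any power of $\delta$. Chebyshev's inequality and Lemma~\ref{lem:cal} with $t=\theta^L/2$ now bound the type II error by $O(\delta^5)$. This is at most $\delta$ if $\delta_0$ is small enough. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

If $x$ is a standard Gaussian vector and $B$ is symmetric with $2\|B\|<1$, then
\begin{equation}\label{eq:mgf}
\E\exp\langle B,xx^\top-I\rangle\le\exp\Big(\frac{\|B\|_\F^2}{1-2\|B\|}\Big).
\end{equation}
Indeed, the left side is $\prod_ie^{-\lambda_i}(1-2\lambda_i)^{-1/2}$ over the eigenvalues of $B$, and $-\lambda_i-\frac12\log(1-2\lambda_i)\le\lambda_i^2/(1-2|\lambda_i|)$.

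\begin{lemma}\label{lem:prior}
Under (i) or (ii) of Theorem~\ref{thm:lower}, there are a random matrix $\Xi$ and a constant $C_\delta$, depending only on $\delta$, such that:
\begin{enumerate}
\item[(1)] $\|\Sigma[\Xi]\|\ge\rho$ almost surely;
\item[(2)] $\E\exp\big(m\langle\Xi,\Sigma[\Xi']\rangle\big)\le C_\delta$, where $\Xi'$ is an independent copy of $\Xi$;
\item[(3)] $\E\exp\big(\sqrt{m\omega}\,|\langle X,\Xi\rangle|/C_\delta\big)\le C_\delta$ for every symmetric $X$ with $\|X\|_\F=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $\omega=1$.

\emph{Case (ii).} Choose a unit vector $y$ for which $B=\Cov(Wy)$ has $\|B\|_\F=\tau$. Let $g$ have independent uniform signs as its coordinates in an eigenbasis of $B$, and put $\Xi=(\rho/\tau)gy^\top$. Then $\Sigma[\Xi]y=(\rho/\tau)Bg$ has length $\rho$, which gives (1). Next, $\langle\Xi,\Sigma[\Xi']\rangle=(\rho/\tau)^2g^\top Bg'$. Using $\cosh z\le e^{z^2/2}$, the expectation in (2) is at most
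\[
\exp\{(m\rho^2/\tau)^2/2\}\le\exp(\delta^{-4}/2).
\]
Finally, $g^\top Xy$ is a sum of random signs with variance at most one, and $\sqrt m\rho/\tau\le\delta^{-3/2}$. This gives (3).

\emph{Case (i).} Here $\delta<r\le1$. If $\tau\ge\delta^2/4$, then (ii) holds with $\delta^2/4$ in place of $\delta$. So assume that $\tau<\delta^2/4$. For a standard Gaussian vector $x$, independent of $W$, put
\[
H_x=\Sigma[xx^\top-I].
\]
We use the identity $\Cov(x^\top Bx,x^\top B'x)=2\langle B,B'\rangle$ for symmetric $B,B'$. It gives $\E\|H_x\|_\F^2=2\E\langle W,W'\rangle^2=2$.

We first show that $\|H_x\|$ is nearly $2r$ or more with probability bounded below. As $\cS$ is self-adjoint, there is $Y$ with $\|Y\|_\F=1$ and $\cS[Y]=\pm rY$. For unit vectors $y,z$, Lemma~\ref{lem:norms}(a) gives $r|y^\top Yz|=|\langle Y,\cS[yz^\top]\rangle|\le\tau$. Hence $\|Y\|\le\tau/r$. So $|Yx|^2$ has mean $1$ and variance $2\|Y^\top Y\|_\F^2\le2\tau^2/r^2$. The covariance identity also gives
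\[
\E\{(Yx)^\top H_x(Yx)\}=2\,\E\langle Y^\top WY,W\rangle=2\langle Y,\cS[Y]\rangle=\pm2r.
\]
By the Cauchy--Schwarz inequality,
\[
2r\le\E\big(\|H_x\|\,|Yx|^2\big)\le\E\|H_x\|+2\tau/r\le\E\|H_x\|+\delta/2.
\]
Writing $G_0=\{\|H_x\|\ge2r-\delta\}$, we deduce that $\delta/2\le\E(\|H_x\|1_{G_0})\le\sqrt{2\Pr(G_0)}$. Thus $\Pr(G_0)\ge\delta^2/8$. By Markov's inequality, the event
\[
G=G_0\cap\{\|H_x\|_\F^2\le32/\delta^2\}
\]
has probability at least $\delta^2/16$.

Draw $x$ conditionally on $G$, and set
\[
\Xi=t_x(xx^\top-I),\qquad t_x=\rho/\|H_x\|.
\]
Property (1) is immediate. For (2), put $q=\langle H_x,x'x'^\top-I\rangle$, which is symmetric in $x$ and $x'$. Since $t_xt_{x'}$ lies between $t_x^2$ and $t_{x'}^2$,
\[
\exp(mt_xt_{x'}q)\le\exp(mt_x^2q)+\exp(mt_{x'}^2q).
\]
For fixed $x\in G$, the matrix $B=mt_x^2H_x$ satisfies
\[
2\|B\|=\frac{2m\rho^2}{\|H_x\|}\le\frac{2r-2\delta}{2r-\delta}\le1-\frac\delta2,\qquad\|B\|_\F^2\le\frac{\|H_x\|_\F^2}{4\|H_x\|^2}\le\frac8{\delta^4}.
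\]
Remove the conditioning on $x'$ at the cost of a factor $1/\Pr(G)$, and apply \eqref{eq:mgf}. By symmetry, the expectation in (2) is at most $32\delta^{-2}\exp(16\delta^{-5})$. For (3), note that $\sqrt m\,t_x\le1/\delta$ on $G$. Remove the conditioning in the same way, and apply \eqref{eq:mgf} with $B=\pm X/4$.
\end{proof}

We now prove the theorem. Let $a_u=m/m_u$, so that $a_1+a_2=1$ and $m_1a_1^2+m_2a_2^2=m$. Given $\Xi$, take
\[
F_1=\cN(P+a_1\Sigma[\Xi],\Sigma),\qquad F_2=\cN(P-a_2\Sigma[\Xi],\Sigma).
\]
Then $\Delta=\Sigma[\Xi]$, so $\|\Delta\|\ge\rho$. The density of $\cN(P+a\Sigma[\Xi],\Sigma)$ with respect to $\cN(P,\Sigma)$ is $\exp\{a\langle W,\Xi\rangle-a^2\langle\Xi,\Sigma[\Xi]\rangle/2\}$, even if $\Sigma$ is singular. Hence the likelihood ratio $\Lambda$ of the mixture over $\Xi$ satisfies, under the null,
\[
\E\Lambda^2=\E\exp\big(m\langle\Xi,\Sigma[\Xi']\rangle\big)\le C_\delta.
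\]
The sum of the two errors of any test is at least
\begin{equation}\label{eq:risk}
\E\min(1,\Lambda)\ge\tfrac12\big(\E\sqrt\Lambda\big)^2\ge\frac1{2\,\E\Lambda^2},
\end{equation}
by the Cauchy--Schwarz and H\"older inequalities. So we may take $c_\delta=1/(2C_\delta)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

If $\lambda<r_\infty$, condition (i) of Theorem~\ref{thm:lower} eventually holds with a fixed $\delta$. If $\tau_\infty>0$ and $\lambda<\infty$, condition (ii) does. This proves the lower bounds.

Now fix $\alpha$, and let $M\to\infty$ with $M/m\to0$. If $\tau_\infty=0$ and $\lambda>r_\infty$, Theorem~\ref{thm:power} eventually applies for each sufficiently small fixed $\delta$. If $\lambda=\infty$, Case 1 of its proof eventually applies for each such $\delta$, because $\phi\ge\theta$. In both situations the power tends uniformly to one. By Theorem~\ref{thm:level}, $\limsup\cR(\rho)\le\alpha$, and $\alpha$ is arbitrary. \qed

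\section{Proofs of theorems from Section \ref{sec:extend}}

\subsection{Proof of Theorem \ref{thm:log}}

The bounds on $r(K)$ and $r(K^*)$ in Lemma~\ref{lem:cov} use only $r(\Sigma_u)\le r$. Here $c\le4$ and $m\ge32L$, so
\[
r(K)\le\frac{\beta\theta^2}{16L^2},\qquad L\,r(K^*)\le\frac{4L(r+\theta^2)}m\le\frac{\theta^2}4.
\]
Let $x$ be a unit eigenvector of $\Delta$ with eigenvalue $\pm\theta$, and put $\ell(X)=x^\top Xx$. Then $\|U_L\|_\F\ge\ell(U_L)$ and $\E\,\ell(U_L)=\theta^L$. For a matching of size $j$,
\[
\E\,\ell(\Pi)^2\le\|\E(\Pi\otimes\Pi)\|\le r(K)^j\theta^{2(L-j)},
\]
and the same holds for $\Pi'$. There are $\binom Lj^2j!\le L^{2j}/j!$ such matchings. Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality give
\[
\Var\,\ell(U_L)\le\theta^{2L}(e^{\beta/16}-1)\le\theta^{2L}\beta/8.
\]
Hence $\Pr(\|U_L\|_\F<\theta^L/2)\le\beta/2$.

The $D_k^*$ are centered, so only the $L!$ matchings of size $L$ contribute to the variance of $U_L^*$. Apply Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality to each entry, and sum. With Lemma~\ref{lem:norms}(b), this gives
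\[
\E\|U_L^*\|_\F^2\le L!\,n\,r(K^*)^L\le n\,4^{-L}\theta^{2L}.
\]
By Lemma~\ref{lem:cal} with $t=\theta^L/2$, the type II error is at most $\beta/2+8nL^24^{-L}/\alpha$. Since $L^2\le2^L$ for even $L$, this is at most $\beta$. \qed

\subsection{Proof of Theorem \ref{thm:binary}}

Choose a fixed $\gamma>0$ so small that $(1+\gamma)\rho$ eventually satisfies (i) or (ii) of Theorem~\ref{thm:lower} with a fixed $\delta$. Let $\Xi$ be given by Lemma~\ref{lem:prior} for $(1+\gamma)\rho$. Below, $C$ depends only on $\delta$. Put $z=\sqrt{m\omega}/B_n$ and $\epsilon=(\log(n)/z)^{1/2}$. Then $\epsilon\to0$ and $\epsilon z/\log n\to\infty$.

For fixed $\Xi$, with expectations taken over the $X_s$, define
\begin{gather*}
h_s=\langle X_s,\Xi\rangle,\qquad\tilde h_s=h_s1_{\{|h_s|\le\epsilon\}}-\E\big(h_s1_{\{|h_s|\le\epsilon\}}\big),\\
v(\Xi)=m\sum_s\E h_s^2,\qquad e(\Xi)=m\sum_s\E\big(h_s^21_{\{|h_s|>\epsilon\}}\big).
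\end{gather*}
Since $\E h_s=0$, we have $m\sum_s\E\tilde h_s^2\le v(\Xi)$ and $m\sum_s\E(h_s-\tilde h_s)^2\le e(\Xi)$.

By Lemma~\ref{lem:norms}(b), $\sum_s\E\|X_s\|_\F^2=\E\|W\|_\F^2\le n\omega$. Given $X_s\neq0$, the variable $\sqrt{m\omega}\,|h_s|/\|X_s\|_\F$ has an exponential tail over $\Xi$, by property (3). It exceeds $\epsilon z$ whenever $|h_s|>\epsilon$. Averaging over $\Xi$ therefore gives, for large $n$,
\[
\E\,v(\Xi)\le Cn,\qquad\E\,e(\Xi)\le Cn\exp(-\epsilon z/C)\le n^{-3}.
\]
Condition $\Xi$ on the event $\{v(\Xi)\le4Cn,\ e(\Xi)\le4n^{-3}\}$, which has probability at least $1/2$. Property (2) persists with $4C_\delta$ in place of $C_\delta$.

Define $F_1$ by reweighting the law of each $X_s$ by $1+a_1\tilde h_s$, and $F_2$ by reweighting it by $1-a_2\tilde h_s$, where $a_u=m/m_u$. The summands remain independent. The weights have mean one and lie in $[1-2\epsilon,1+2\epsilon]$. Thus $F_1$ and $F_2$ are absolutely continuous with respect to $F_0$, and their covariances are $\preceq(1+2\epsilon)\Sigma$.

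Their mean difference is $\Delta=\sum_s\E(X_s\tilde h_s)$, whereas $\Sigma[\Xi]=\sum_s\E(X_sh_s)$. For $\|Y\|_\F=1$, the Cauchy--Schwarz inequality gives
\[
|\langle Y,\Delta-\Sigma[\Xi]\rangle|\le\langle Y,\Sigma[Y]\rangle^{1/2}\{e(\Xi)/m\}^{1/2}\le\{\omega\,e(\Xi)/m\}^{1/2}=o(\rho).
\]
So $\|\Delta\|\ge\rho$ for large $n$.

It remains to bound the risk. We may suppose that all the summands of every network are observed, since this can only lower it. Under the null, the product of the likelihood ratios for $\Xi$ and $\Xi'$ has expectation
\[
\prod_s\prod_{u=1,2}\big\{1+a_u^2\,\E(\tilde h_s\tilde h_s')\big\}^{m_u}\le\exp\Big\{m\sum_s\E(\tilde h_s\tilde h_s')\Big\}.
\]
The exponent differs from $m\sum_s\E(h_sh_s')=m\langle\Xi,\Sigma[\Xi']\rangle$ by at most
\[
\sqrt{e(\Xi)v(\Xi')}+\sqrt{v(\Xi)e(\Xi')}=O(1/n).
\]
The likelihood ratio of the mixture therefore has a bounded second moment. Inequality \eqref{eq:risk} completes the proof, with $\epsilon_n=2\epsilon$. \qed

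\end{document}
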